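# Open-Book Bridges: The Strong-Curvature Limit of Hyperbolic Schrödinger Bridges

Claude

*Autonomous unpublished manuscript*

## Abstract

An exponential-map calibration lets the same data carry hyperbolic metrics of every curvature, and negative curvature is expected to make the paths between the data branch. We ask which branching process a Schrödinger bridge becomes when the data and noise are fixed and the curvature $-\kappa^2$ tends to $-\infty$. On a hyperbolic–Euclidean product, the limit lives on an open book with one page for each hyperbolic direction. Each path either stays on its page, or touches the spine exactly once and turns to another page. The turning probability is exactly the total variation distance $\tau$ between the direction laws of the two marginals. This holds for all compactly supported marginals that do not charge the spine, at every positive noise level, and under every bounded path cost. For bounded densities with mild angular regularity, we identify the full limit law and expand the optimal cost to order $o(1)$. The expansion contains the term $\tau\log\kappa$.

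## 1 Introduction

Hyperbolic space is used to model differentiating populations because its large-scale geometry resembles a tree. That resemblance concerns distances. A Schrödinger bridge (SB) also responds to the volume available around each route, so distances alone do not say how much of a population branches, or where.

HyRef-SB (Anonymous, 2027) makes this question precise. Its invertible calibration pulls a hyperbolic–Euclidean metric back to the input space. Curvature then leaves radial lengths unchanged and amplifies transverse ones. The authors associate this amplification with hierarchical separation and test it against a scale-matched flat metric. We study the opposite end of the same family: *what does the bridge become when the amplification is made arbitrarily strong?*

The answer comes from a critical exponent. After factors that depend on a single endpoint are removed, the heat kernel between directions $\omega,\eta\in\mathbb S^n$ has size $\kappa^{-1}|\omega-\eta|^{-n}$, down to exponentially small angles. The exponent equals the dimension of the sphere, so each of roughly $\kappa$ angular scales carries mass of order $1/\kappa$. A visible change of direction therefore costs about $\log\kappa$, whatever its size. The bridge responds by changing the direction of as little mass as possible.

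We make three contributions. First, we prove a nonasymptotic inequality for couplings with a critical kernel and use it to determine the limiting branching probability for arbitrary, possibly singular, marginals. Second, under mild regularity, we prove that the whole path law converges to the SB of an explicit reference on an open book. Third, we obtain a four-term expansion of the cost, which also gives the price of assigning branch labels independently of the source.

## 2 Related Work

**Hyperbolic bridges.** Curvature $-\kappa^2$ over unit time rescales to curvature $-1$ over time $\kappa^2$. Bougerol & Jeulin (1999) proved that the radius of a long hyperbolic loop converges to a Brownian excursion. Anker et al. (2002) obtained Bessel limits for the infinite loop, and Chen & Miermont (2017) showed that the range of a long loop converges to the Brownian tree. Simon (2002) treated distant endpoints at fixed duration. These results concern pinned paths. Here the endpoints separate on the diffusive scale, and the main unknown is their optimal coupling.

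**Entropic limits.** The closest variational result is due to Léonard (2016). He slows a random walk on a discrete graph by a factor $k$ and recovers $W_1$ transport at order $\log k$. On a complete graph, this is total variation. We follow his strategy of a second-order variational expansion. In our setting, the geometry creates the slowing, the directions form a continuum, and the limiting jump kernel is not integrable. Di Marino & Louet (2018) find a related logarithmic term for unmoved mass in the Monge problem on the line. One step of our upper bound adapts the block approximation of Carlier et al. (2017).

**Manifolds and branched spaces.** Mulcahy & Pal (2025) and Li et al. (2026) study small-noise SBs at fixed geometry. Li et al. also show, in a two-point example, that hyperbolic volume growth can favor a slightly longer pairing. Freidlin & Wentzell (2004) study diffusions on open books, and Krautz & Pietschmann (2026) study SBs on metric graphs. Our limit differs from the usual diffusions on such spaces because its paths meet the spine at most once.

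## 3 Preliminaries

Fix $n\ge1$ and $d_E\ge0$. Write points of $\mathbb R^{n+1}\times\mathbb R^{d_E}$ as $x=(r\omega,z)$ and $y=(s\eta,z')$, with *directions* $\omega,\eta$ in the unit sphere $\mathbb S=\mathbb S^n$. The norm $|\cdot|$ is Euclidean. For $\kappa\ge1$, the metric

$$g_\kappa=dr^2+\kappa^{-2}\sinh^2(\kappa r)\,d\omega^2+|dz|^2$$

is the product of a hyperbolic space of curvature $-\kappa^2$ and a Euclidean space. Let $p_t^\kappa$ be the heat kernel of $\frac12\Delta_{g_\kappa}$, let $B^\kappa_{xy}$ be its bridge of duration one, and let $R^\kappa$ be its Brownian motion with initial law $\mu_0$. Paths $X_t=(r_t\omega_t,z_t)$ carry the Euclidean uniform topology.

For a bounded measurable path cost $I$, the SB value is

$$\mathcal C_\kappa(\mu_0,\mu_1)=\inf\{\mathrm{KL}(P\|R^\kappa)+\mathbb E_PI:\ P_0=\mu_0,\ P_1=\mu_1\}.$$

A measurable kernel bounded above and away from zero can be rescaled, by positive functions of each variable, to a unique coupling of two given laws (Nutz, 2022). Compactly supported marginals therefore determine a unique law of the form

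$$P^\kappa=\iint\phi(x)\psi(y)\,p_1^\kappa(x,y)\,e^{-I}B^\kappa_{xy}\;\mu_0(dx)\mu_1(dy) \tag{1}$$

with endpoint laws $\mu_0,\mu_1$. It is the minimizer whenever $\mathcal C_\kappa<\infty$ (Léonard, 2014). We take (1) as the definition of the bridge for singular marginals too.

Let $\alpha_i$ be the law of the direction under $\mu_i$, and set

$$\tau=\mathrm{TV}(\alpha_0,\alpha_1)=\sup_A\,[\alpha_0(A)-\alpha_1(A)].$$

Every coupling has $\Pr(\omega_0\ne\omega_1)\ge\tau$, and it is called *maximal* when equality holds. On the event $\{\omega_0\neq\omega_1\}$, a maximal coupling has marginals $(\alpha_0-\alpha_1)^+$ and $(\alpha_0-\alpha_1)^-$. For unnormalized measures we write $H(P|Q)=\int\log(dP/dQ)\,dP$, with value $+\infty$ unless $P\ll Q$.

## 4 Open-Book Bridges: Calibration and the Limit Reference

### 4.1 Calibrated coordinates

Let $(v_H,v_E)$ be the calibrated affine coordinates in Equation (2) of Anonymous (2027), with curvature $-c$, Euclidean weight $w_E$, and noise $\sigma$. In the coordinates $x=\sigma^{-1}(2v_H,\sqrt{w_E}\,v_E)$, their pullback metric is $\sigma^2g_\kappa$, where

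$$n=d_H-1,\qquad \kappa=\sigma\sqrt c .$$

Their Brownian reference is $R^\kappa$, and their support cost corresponds to $I=(\lambda_V/\beta)\int_0^1V\,dt$. We send $c\to\infty$ with the calibration, data, and noise fixed. The number $\tau$ does not depend on $\sigma$.

### 4.2 Staying and turning paths

Call $\{r=0\}$ the *spine*, and call the half-space $\{(r\omega,z):r>0\}$ the *page* $\omega$. When $d_E=0$, the spine is the calibration center. A *staying path* lies in one page. A *turning path* meets the spine at exactly one time $t_*\in(0,1)$, and lies in one page before $t_*$ and in a different page afterward.

Let $\lambda=dr\,d\omega\,dz$. Let $\mathsf g_t$ be the centered Gaussian density of variance $t$ in the appropriate dimension, and set

$$q_t(r,s)=\mathsf g_t(r-s)-\mathsf g_t(r+s),\qquad h_t(r)=\frac{r}{\sqrt{2\pi t^3}}\,e^{-r^2/2t}.$$

The *profile* of a path is $\xi=(r_t,z_t)_{t\le1}$. Let $\mathbf W$ be Wiener measure for profiles, with Lebesgue initial measure, restricted to $\{\min_tr_t>0\}$. The *staying measure* is $\mathbf S=d\omega\otimes\mathbf W$, with the direction held constant.

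For $x,y$ on different pages, define a *turning bridge* $B^\infty_{xy}$ as follows. Draw $t_*$ with density $h_t(r)h_{1-t}(s)/h_1(r+s)$. Before $t_*$, the path lies on page $\omega$ and its radius is a three-dimensional Bessel bridge from $r$ to $0$. After $t_*$, it lies on page $\eta$ and its radius is a conditionally independent such bridge from $0$ to $s$. The coordinate $z$ is an independent Brownian bridge. The *turning measure* is

$$\mathbf T=\iint k_1^\infty(x,y)B^\infty_{xy}\,\lambda(dx)\lambda(dy),\qquad k_t^\infty(x,y)=\frac{\Gamma(n/2)}{\pi^{n/2}}\,\frac{h_t(r+s)\,\mathsf g_t(z-z')}{|\omega-\eta|^n}.$$

### 4.3 The limit problem

For $\mu_i=f_i\lambda$, the open-book problem minimizes

$$F_\infty(P)=H(P|\mathbf S+\mathbf T)+\mathbb E_PI-\int f_0\log f_0\,d\lambda \tag{2}$$

subject to $P_0=\mu_0$, $P_1=\mu_1$, and $P(\omega_0\ne\omega_1)=\tau$. The measure $\mathbf T$ is infinite even over bounded endpoints. Appendix C.1 shows that (2) is nevertheless well defined under Assumption 5.3.

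## 5 Theoretical Analysis: Paths, Branching, and Cost

All limits below are taken as $\kappa\to\infty$. The three main statements are proved in Appendices A, B, and C, respectively.

**Proposition 5.1 (Pinned bridges).** *For each $L$, the bridges $B^\kappa_{xy}$ with $\kappa\ge1$ and endpoints off the spine in $\{|x|\le L\}$ form a tight family. Moreover:*

*(i) If $x_\kappa\to x$ and $y_\kappa\to y$, where $x,y$ lie on different pages, then $B^\kappa_{x_\kappa y_\kappa}\Rightarrow B^\infty_{xy}$.*

*(ii) Let $0<2\delta\le\epsilon$. Consider mixtures of $B^\kappa_{xy}$ over endpoints with $|x|,|y|\le L$, $r,s\ge\epsilon$, and $|\omega-\eta|\le e^{-\delta\kappa}$. Every limit point is carried by staying paths.*

The next theorem determines how the SB divides its mass between these behaviors.

**Theorem 5.2 (The turning probability is total variation).** *Let $\mu_0,\mu_1$ be any probability measures on $\{|x|\le L\}$ that give no mass to the spine. Let $I$ be measurable, possibly depending on $\kappa$, with $|I|\le L$.*

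*(i) For $0<\epsilon\le1$, put $m_\epsilon=\mu_0(r<\epsilon)+\mu_1(r<\epsilon)$. There is $C=C(n,d_E,L,\epsilon)$ such that, for $1\le a\le\kappa$,*

$$P^\kappa\big(|\omega_0-\omega_1|>e^{-a}\big)\le\tau+2m_\epsilon+C\exp\Big(-\tfrac12\sqrt{\log(\kappa/a)}\Big).$$

*(ii) The family $(P^\kappa)$ is tight, and every limit point $P$ satisfies*

$$P(\text{turning})=\tau,\qquad P(\text{staying})=1-\tau .$$

*The turning mass leaves pages according to $(\alpha_0-\alpha_1)^+$ and enters pages according to $(\alpha_0-\alpha_1)^-$.*

The theorem covers the radial-basis support cost of HyRef-SB, whose integrand lies in $[0,1]$ at every curvature. No bounded penalty or reward for visiting the spine changes the limiting mass that visits it.

**Assumption 5.3 (Regular marginals).** The marginals are $\mu_i=f_i\lambda$, with $f_i$ bounded and supported in $\{|x|\le L\}$. The difference $\chi=\alpha_0-\alpha_1$ of their direction densities satisfies, for some $b\in(0,1)$,

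$$\iint\frac{|\chi(\omega)-\chi(\eta)|}{|\omega-\eta|^{n+b}}\,d\omega\,d\eta<\infty .$$

The cost $I$ is bounded, continuous, and independent of $\kappa$.

The integral condition holds when $\chi$ is Hölder continuous or has bounded variation. The supports may overlap, and they may meet the spine.

**Theorem 5.4 (Limit bridge and cost expansion).** *Under Assumption 5.3, problem (2) has a finite value and a unique minimizer $P^\infty$. We have $P^\kappa\Rightarrow P^\infty$, and*

$$\mathcal C_\kappa(\mu_0,\mu_1)=\frac{n^2}{8}\kappa^2-\frac n2\big(\mathbb E_{\mu_1}r-\mathbb E_{\mu_0}r\big)\kappa+\tau\log\kappa+F_\infty(P^\infty)+o(1). \tag{3}$$

The first two terms are the same for every coupling. The third selects maximal couplings, and the fourth selects one path law among them. Because the first two terms are affine in $\mu_1$, they cancel when labeled and unlabeled problems are compared.

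**Corollary 5.5 (Cost of source-independent labels).** *Let $I=0$, and suppose each pair $(\mu_0,\mu_1^k)$, $1\le k\le K$, satisfies Assumption 5.3. For a prior $(\pi_k)$,*

$$\sum_k\pi_k\,\mathcal C_\kappa(\mu_0,\mu_1^k)-\mathcal C_\kappa\Big(\mu_0,\sum_k\pi_k\mu_1^k\Big)=\Big[\sum_k\pi_k\mathrm{TV}(\alpha_0,\alpha_1^k)-\mathrm{TV}\Big(\alpha_0,\sum_k\pi_k\alpha_1^k\Big)\Big]\log\kappa+O(1).$$

*Proof.* The mixture also satisfies Assumption 5.3. Apply (3) to each term. □

## 6 Examples

### 6.1 Shortest routes can give the opposite answer

Let $d_E=1$ and $Z>2$, and take

$$\mu_0=\tfrac12\big(\delta_{(\omega,0)}+\delta_{(-\omega,Z)}\big),\qquad \mu_1=\tfrac12\big(\delta_{(-\omega,0)}+\delta_{(\omega,Z)}\big).$$

At every curvature, crossing the spine has length $2$ and staying has length $Z$. Squared-distance matching, which HyRef-SB uses to pair teacher endpoints, sends all the mass across the spine. But $\tau=0$, so the limiting SB sends none across, however large $Z$ is. This configuration is modeled on Appendix E.4 of Li et al. (2026).

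### 6.2 Labels can create branching

Let $n=1$ and $d_E=0$. Take a uniform source direction and $K$ equally weighted targets whose directions are uniform on $K$ equal arcs partitioning the circle. With labels drawn independently of the source, a fraction $1-1/K$ of the limiting paths passes through the calibration center. Without labels, none does. For bounded compactly supported densities, the cost difference is $(1-1/K)\log\kappa+O(1)$.

### 6.3 A direction coupling that ignores the noise

Under Assumption 5.3, suppose that $I=0$, $\tau=1$, and the direction is independent of $(r,z)$ under both marginals. The kernel $k_1^\infty$ is a product of a direction kernel and a kernel in $(r,z)$. Entropy relative to a product is superadditive, with equality for product laws, so (2) splits. The limiting direction coupling is the unique minimizer of

$$\iint\gamma(\omega,\eta)\log\big(|\omega-\eta|^n\gamma(\omega,\eta)\big)\,d\omega\,d\eta$$

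among couplings of $\alpha_0$ and $\alpha_1$. It depends on neither the noise level nor the radial laws.

## 7 Discussion

In the input coordinates, strong curvature produces a single level of branching, located where the calibration places the spine. The direction laws fix the amount of branching. Noise and bounded costs can affect which particles turn, when they turn, and where they go.

The results concern the Brownian reference, its bounded tilts, and their reweightings by a function of each endpoint, which leave (1) unchanged. They do not cover a general learned drift, unbounded support costs, or a fixed number of integration steps. Some restriction on the drift is necessary, since a rotation field changes directions without using the spine.

The limit is also far from the regime of the HyRef-SB experiments. Its default calibration shrinks the data as $c$ grows, and its cellular tasks have $\kappa<0.05$. We do not claim that the rate in Theorem 5.2(i) is sharp, or that the limit point is unique without Assumption 5.3.

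## 8 Conclusion

At strong curvature, a calibrated hyperbolic SB couples directions maximally. The common part of the two direction laws stays on its pages. The remainder crosses the spine once, at a cost of $\log\kappa$ per unit mass. For regular marginals, the entire limit is the solution of one explicit entropy problem on an open book.

# Appendix

Appendix A estimates the heat kernel and treats pinned bridges. Appendix B proves the coupling inequality, and Appendix C proves the variational limit. Throughout, $\rho=n/2$, and $c,C$ denote positive constants independent of $\kappa$.

## A Heat Kernel Analysis and Pinned Bridges

### A.1 The symmetrized kernel

Let $G_T^{(n)}(u)$ be $e^{\rho^2T/2}$ times the heat kernel of $\frac12\Delta$ on $\mathbb H^{n+1}$, with curvature $-1$, at time $T$ and distance $u$. We use three results of Davies & Mandouvalos (1988). Uniformly in $T>0$ and $u\ge0$,

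$$G_T^{(n)}(u)\asymp T^{-(n+1)/2}(1+u+T)^{(n-2)/2}(1+u)\,e^{-\rho u-u^2/2T}. \tag{4}$$

In addition,

$$G_T^{(2j)}=\Big(\frac{-1}{2\pi\sinh u}\,\partial_u\Big)^j\mathsf g_T,\qquad G_T^{(n)}(u)=\int_u^\infty\frac{\sqrt2\,\sinh v}{\sqrt{\cosh v-\cosh u}}\,G_T^{(n+1)}(v)\,dv. \tag{5}$$

Let $D$ be the distance between $x$ and $y$ in the hyperbolic factor. Off the spine, define

$$\begin{aligned}k_t^\kappa(x,y)&=e^{\rho^2\kappa^2t/2}\,p_t^\kappa(x,y)\,\kappa^{-n}(\sinh\kappa r\,\sinh\kappa s)^\rho\\&=\kappa\,G^{(n)}_{\kappa^2t}(\kappa D)\,(\sinh\kappa r\,\sinh\kappa s)^\rho\,\mathsf g_t(z-z').\end{aligned} \tag{6}$$

This kernel is symmetric, satisfies the Chapman–Kolmogorov equation with respect to $\lambda$, and has bridges $B^\kappa_{xy}$.

**Lemma A.1 (Kernel bounds and limit).** *Let $|x|,|y|\le L$, and let $t$ range over a compact subset of $(0,\infty)$. Then*

$$c\,|r-s|(r\wedge s)^n\le\kappa k_t^\kappa(x,y)\le C\min\big\{|\omega-\eta|^{-n},\,e^{n\kappa(r\wedge s)}\big\}. \tag{7}$$

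*If also $r,s\ge\epsilon$, then*

$$\kappa k_t^\kappa(x,y)\ge c_\epsilon\big(|\omega-\eta|+e^{-\epsilon\kappa/2}\big)^{-n}. \tag{8}$$

*Finally, $\kappa k_t^\kappa\to k_t^\infty$ locally uniformly on $\{r,s>0,\ \omega\ne\eta\}$.*

*Proof.* The hyperbolic law of cosines reads

$$2\cosh\kappa D=\vartheta^2\sinh\kappa r\,\sinh\kappa s,\qquad \vartheta^2=|\omega-\eta|^2+\ell^2, \tag{9}$$

where $\ell^2=2(\coth\kappa r\coth\kappa s-1)$. Monotonicity of $\coth$ gives

$$2e^{-\kappa(r\wedge s)}\le\ell\le\sqrt2\,/\sinh\big(\kappa(r\wedge s)\big).$$

Since $|r-s|\le D\le2L$, Equations (4), (6), and (9) yield

$$k_t^\kappa(x,y)\asymp\kappa^{-2}(1+\kappa D)\,\vartheta^{-n}. \tag{10}$$

The upper bound in (7) follows from the lower bound on $\ell$. The lower bound in (7) follows from $\ell\le\sqrt2/(r\wedge s)$.

Suppose $r,s\ge\epsilon$, so that $\vartheta\le|\omega-\eta|+Ce^{-\epsilon\kappa}$. If $\vartheta\ge e^{-3\epsilon\kappa/4}$, then (9) gives $e^{\kappa D}\ge ce^{\epsilon\kappa/2}$. Hence $1+\kappa D\ge c\kappa$, and (8) follows. Otherwise, (10) gives $\kappa k_t^\kappa\ge c\kappa^{-1}e^{3n\epsilon\kappa/4}\ge ce^{n\epsilon\kappa/2}$, which also implies (8).

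For the limit, we need

$$G_T^{(n)}(u)\sim c_n\,e^{-\rho u}h_T(u),\qquad c_n=\Gamma(\rho)\pi^{-\rho}, \tag{11}$$

as $T\to\infty$ with $u/\sqrt T$ in a compact subset of $(0,\infty)$. Asymptotics of this kind are known (Anker & Ji, 1999). We derive this one to fix the constant.

In this range, $-\mathsf g_T'=h_T$, and each higher derivative of $\mathsf g_T$ is $O(T^{-1/2})h_T$. The leading term of the first formula in (5) therefore differentiates $\mathsf g_T$ once. It is asymptotic to $(j-1)!\,\pi^{-j}e^{-ju}h_T(u)$, which proves (11) for even $n$.

For odd $n$, put $v=u+w$ in the second formula. The fraction in the integrand is asymptotic to $e^{(u+w)/2}(1-e^{-w})^{-1/2}$, and is bounded by a constant multiple of this expression for $u\ge1$. By (4),

$$G_T^{(n+1)}(u+w)\le C(1+w)^{n+1}e^{-(\rho+1/2)w}\,G_T^{(n+1)}(u).$$

Dominated convergence gives (11) with constant

$$c_{n+1}\int_0^\infty e^{-\rho w}(1-e^{-w})^{-1/2}dw=c_{n+1}\frac{\Gamma(\rho)\sqrt\pi}{\Gamma(\rho+1/2)}=c_n.$$

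On compact subsets of $\{r,s>0,\ \omega\ne\eta\}$, Equation (9) gives $D\to r+s$ and $e^{\kappa D}\sim|\omega-\eta|^2\sinh\kappa r\sinh\kappa s$. Substitute these and (11) into (6), using $h_{\kappa^2t}(\kappa D)=\kappa^{-2}h_t(D)$. □

### A.2 The angular clock

Set $\mathbf K^\kappa=\iint k_1^\kappa(x,y)B^\kappa_{xy}\,\lambda(dx)\lambda(dy)$ and $\Omega_L=\{|X_0|,|X_1|\le L\}$. The event $\Omega_L$ depends only on the profile. Define

$$A_t=\int_0^t\frac{\kappa^2\,du}{\sinh^2\kappa r_u},\qquad \bar A_t=\int_0^t\frac{du}{r_u^2},\qquad \zeta_t=e^{-n(n-2)A_t/8}.$$

**Lemma A.2 (Skew product).** *The path measure on $[0,t]$ that starts at $x$ and has transition densities $k^\kappa$ has the following description. Its profile is Brownian, restricted to $\{\min r>0\}$ and weighted by $\zeta_t$. Given the profile, $\omega_u=\Theta_{A_u}$ for a spherical Brownian motion $\Theta$ started at $\omega$. Moreover,*

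$$\sup_{\kappa,\,|x|\le L}\int k_t^\kappa(x,\cdot)\,d\lambda<\infty,\qquad \int_{\Omega_L}e^{\bar A_1/8}d\mathbf W<\infty,\qquad \mathbf K^\kappa|_{\Omega_L}\Rightarrow\mathbf S|_{\Omega_L}.$$

*Proof.* The radius of hyperbolic Brownian motion has drift $\rho\kappa\coth\kappa r$ and does not hit zero. Its direction is an independent spherical Brownian motion run with clock $A$ (Hsu, 2002). The function $U(r)=\sinh^\rho\kappa r$ satisfies

$$U'/U=\rho\kappa\coth\kappa r,\qquad U''/U=\rho^2\kappa^2+\rho(\rho-1)\kappa^2/\sinh^2\kappa r.$$

By Girsanov's theorem and Itô's formula, the radius has density $e^{-\rho^2\kappa^2t/2}\zeta_t\,U(r_t)/U(r_0)$ relative to Wiener measure on $\{\min r>0\}$. The normalization (6) removes every factor except $\zeta_t$.

The same calculation with $U(r)=\sqrt r$ shows that the two-dimensional Bessel process has density $\sqrt{r_t/r_0}\,e^{\bar A_t/8}$. For a Brownian radius started at $r$, it follows that

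$$\mathbb E_r\big[e^{\bar A_t/8};\ \min r>0\big]=\sqrt r\;\mathbb E\big|(r,0)+\sqrt t\,N\big|^{-1/2}\le C_t\sqrt r,$$

where $N$ is a standard planar Gaussian. Since $A_t\le\bar A_t$ and $\zeta_t\le e^{\bar A_t/8}$, the two bounds follow. On every positive profile, $A_1\to0$. Dominated convergence gives the weak limit. □

### A.3 Proof of Proposition 5.1

**Tightness.** The $z$-coordinate is an ordinary Brownian bridge, so take $d_E=0$. By (4), $G_T^{(n)}(u)\le Ce^{-u^2/4T}G_{2T}^{(n)}(u)$. Hence $D^4k_u^\kappa\le Cu^2k_{2u}^\kappa$ on the whole space, for every time $u>0$. Chapman–Kolmogorov and (10) give

$$B^\kappa_{xy}\big[D(X_t,X_{t+u})^4\big]\le Cu^2\,\frac{k^\kappa_{1+u}(x,y)}{k_1^\kappa(x,y)}\le Cu^2.$$

The metric $g_\kappa$ dominates the Euclidean metric, so Kolmogorov's criterion applies.

**Part (i).** Fix times $0=t_0<t_1<\dots<t_{N+1}=1$, and put $u_i=t_{i+1}-t_i$. With $x_0=x_\kappa$ and $x_{N+1}=y_\kappa$, the intermediate positions have $\lambda^{\otimes N}$-density

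$$\frac{1}{k_1^\kappa(x_\kappa,y_\kappa)}\prod_{i=0}^Nk^\kappa_{u_i}(x_i,x_{i+1}).$$

For $0\le j\le N$, let $O_j$ be the open set where all positions are off the spine, the first $j$ directions are at distance less than $|\omega-\eta|/3$ from $\omega$, and the others are at distance less than $|\omega-\eta|/3$ from $\eta$. These sets are disjoint.

Take a nonnegative continuous test function with compact support in $O_j$. On its support, the ratio $k^\kappa_{u_j}(x_j,x_{j+1})/k_1^\kappa(x_\kappa,y_\kappa)$ converges uniformly by Lemma A.1. By symmetry, the remaining factors form two chains, one started at $x_\kappa$ and one at $y_\kappa$. Represent these chains by Lemma A.2, using common Brownian increments for all $\kappa$. When the limiting profiles stay positive, both clocks tend to zero.

Fatou's lemma now shows that every limit of the intermediate law dominates the following measure on $O_j$. The first $j$ directions equal $\omega$ and the others equal $\eta$. The $z$-coordinates follow a Brownian bridge, and the radii have density

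$$\frac{h_{u_j}(r_j+r_{j+1})}{h_1(r+s)}\prod_{i\ne j}q_{u_i}(r_i,r_{i+1}). \tag{12}$$

A three-dimensional Bessel bridge from $r$ to $0$ of duration $t_*>t_j$ has density $\prod_{i<j}q_{u_i}(r_i,r_{i+1})\,h_{t_*-t_j}(r_j)/h_{t_*}(r)$ at times $t_1,\dots,t_j$. First-passage densities satisfy $\int_0^uh_t(r)h_{u-t}(s)\,dt=h_u(r+s)$. Thus (12) describes $B^\infty_{xy}$ on the event $\{t_j<t_*<t_{j+1}\}$. These measures have total mass one, so the domination is an equality. Tightness completes the proof.

**Part (ii).** By (8), $\kappa k_1^\kappa(x,y)\ge ce^{n\delta\kappa}$. Fix $t\in(0,1)$ and $L'\ge L$. Let $E$ be the set of points of norm at most $L'$ whose radius is at most $\delta/2$, or whose direction differs from $\eta$ by at least $e^{-\delta\kappa/2}$. On $E$, (7) gives $\kappa k_{1-t}^\kappa(\cdot,y)\le Ce^{n\delta\kappa/2}$. Hence, uniformly in the endpoints,

$$B^\kappa_{xy}(X_t\in E)\le Ce^{-n\delta\kappa/2}\int k_t^\kappa(x,\cdot)\,d\lambda\longrightarrow0.$$

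By tightness, every limit point has $r_t\ge\delta/2$ and $\omega_t=\omega_1$ almost surely at each rational $t\in(0,1)$. Continuity extends this to all times. □

## B Critical Kernels and Maximal Couplings

### B.1 A coupling inequality on the sphere

Write $\Lambda_a(\omega,\eta)=(|\omega-\eta|+e^{-a})^{-n}$.

**Proposition B.1 (Critical kernels force nearly maximal couplings).** *Let $\gamma$ be a measure of mass at most one on $\mathbb S\times\mathbb S$, with marginals $\gamma_0,\gamma_1$. Put $\tau'=(\gamma_0-\gamma_1)^+(\mathbb S)$. Suppose there are finite measures $\Phi,\Psi$ such that*

$$C_0^{-1}\Lambda_J\,\Phi\otimes\Psi\le\gamma\le C_0\,|\omega-\eta|^{-n}\,\Phi\otimes\Psi,$$

*where the upper bound is required only off the diagonal. Then, for $1\le a\le J$,*

$$M(a):=\gamma\big(|\omega-\eta|>e^{-a}\big)\le\tau'+C(n,C_0)\exp\Big(-\tfrac12\sqrt{\log(J/a)}\Big).$$

*Proof.* For an integer $j\ge1$, let $b_j(\omega,\cdot)$ be the uniform probability density on the cap of radius $e^{-j}$ around $\omega$. For a measure $\nu$, write $\nu^{(j)}=\int b_j(\omega,\cdot)\,\nu(d\omega)$. We use three estimates:

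$$\int\Lambda_a(\omega,\theta)\Lambda_a(\theta,\eta)\,d\theta\le Ca\,\Lambda_a(\omega,\eta), \tag{13}$$

$$\sum_{1\le j\le J}\int b_j(\omega,\theta)b_j(\eta,\theta)\,d\theta\le C\Lambda_J(\omega,\eta), \tag{14}$$

$$\int|b_j(\omega,\theta)-b_j(\eta,\theta)|\,d\theta\le Ce^j|\omega-\eta|. \tag{15}$$

For (13), at least one of $|\omega-\theta|$ and $|\theta-\eta|$ is at least $|\omega-\eta|/2$, and $\int\Lambda_a(\omega,\theta)\,d\theta\le Ca$. In (14), the $j$th term is at most $Ce^{nj}\mathbf 1\{|\omega-\eta|\le2e^{-j}\}$, and the sum is geometric. Estimate (15) bounds the symmetric difference of two caps.

Fix $a\ge1$ and $l$ with $4a\le l\le J$. The lower bound on $\gamma$ gives $\iint\Lambda_J\,d\Phi\,d\Psi\le C_0$. The interval $[l/4,l/2]$ contains at least $l/8$ integers. By (14), one of them, $j$, satisfies

$$\int\Phi^{(j)}\Psi^{(j)}\le C/l.$$

Let $u,v$ be the marginals of $\gamma$ restricted to $\{|\omega-\eta|>e^{-a}\}$. On this set, $|\omega-\eta|^{-n}\le2^n\Lambda_a$. Since $j\ge a$, moving one argument by at most $e^{-j}$ changes $\Lambda_a$ by a factor of at most $2^n$. Therefore

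$$u^{(j)}\le C\,\Phi^{(j)}\,(\Lambda_a\Psi),\qquad v^{(j)}\le C\,\Psi^{(j)}\,(\Lambda_a\Phi),$$

where $\Lambda_a\Psi=\int\Lambda_a(\cdot,\eta)\Psi(d\eta)$. Bound a minimum by a geometric mean, and apply Cauchy–Schwarz, (13), and $\Lambda_a\le\Lambda_J$:

$$\Big(\int u^{(j)}\wedge v^{(j)}\Big)^2\le C\int\Phi^{(j)}\Psi^{(j)}\int(\Lambda_a\Phi)(\Lambda_a\Psi)\le\frac{Ca}{l}. \tag{16}$$

Thus departures and arrivals have little overlap. Their difference is

$$u^{(j)}-v^{(j)}=(\gamma_0-\gamma_1)^{(j)}+\int_{|\omega-\eta|\le e^{-a}}\big[b_j(\eta,\cdot)-b_j(\omega,\cdot)\big]\,d\gamma.$$

Split the last integral at distance $e^{-l}$. Above that distance, the positive part of each bracket has integral at most one. Below it, use (15). This gives

$$\int\big(u^{(j)}-v^{(j)}\big)^+\le\tau'+M(l)-M(a)+Ce^{-l/2}. \tag{17}$$

Since $M(a)=\int u^{(j)}\wedge v^{(j)}+\int(u^{(j)}-v^{(j)})^+$, Equations (16) and (17) imply

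$$M(a)-\tau'\le\tfrac12\big(M(l)-\tau'\big)+C\sqrt{a/l}. \tag{18}$$

Let $N=\lfloor\sqrt{\log_4(J/a)}\rfloor$. If $N=0$, the claim holds after enlarging $C$. Otherwise, apply (18) to consecutive terms of $4^{Ni}a$, $0\le i\le N$, all of which are at most $J$. The result is $M(a)-\tau'\le(1+2C)2^{-N}$. Finally, $2^{-N}\le2\exp(-\frac12\sqrt{\log(J/a)})$, because $\log2/\sqrt{\log4}>\frac12$. □

### B.2 Proof of Theorem 5.2

**Part (i).** Absorb the one-point factors in (6) into the potentials of (1). The endpoint law becomes

$$\phi(x)\psi(y)\,\kappa k_1^\kappa(x,y)\,B^\kappa_{xy}[e^{-I}]\;\mu_0(dx)\mu_1(dy),$$

where $e^{-L}\le B^\kappa_{xy}[e^{-I}]\le e^L$. Let $\gamma$ be the law of $(\omega_0,\omega_1)$ restricted to $\{r_0,r_1\ge\epsilon\}$. Let $\Phi,\Psi$ be the direction marginals of $\phi\mathbf 1_{r\ge\epsilon}\mu_0$ and $\psi\mathbf 1_{s\ge\epsilon}\mu_1$. These are finite, since for fixed $\kappa$ the two-sided kernel bounds make the potentials essentially bounded on these sets.

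By (7) and (8), Proposition B.1 applies with $J=\epsilon\kappa/2$ and $C_0=C_0(n,d_E,L,\epsilon)$. The restriction removes mass at most $m_\epsilon$, so $\tau'\le\tau+m_\epsilon$. Restoring the removed mass gives the claim for $a\le J$, since replacing $J$ by $\kappa$ only changes $C$. For $a>J$, we have $\kappa/a<2/\epsilon$, and the claim holds after enlarging $C$.

**Part (ii).** Equation (1) gives

$$P^\kappa\le e^{2L}\int B^\kappa_{xy}\,P^\kappa_{01}(dx,dy), \tag{19}$$

where $P^\kappa_{01}$ is the endpoint law. Tightness follows from Proposition 5.1. Let $P$ be a limit point. Its endpoint laws are $\mu_0,\mu_1$.

For $0<2\delta\le\epsilon\le1$, restrict $P^\kappa$ to $\{r_0,r_1\ge\epsilon,\ |\omega_0-\omega_1|\le e^{-\delta\kappa}\}$. By part (i), for large $\kappa$ this restriction has mass at least

$$1-\tau-3m_\epsilon-C_\epsilon\exp\Big(-\tfrac12\sqrt{\log(1/\delta)}\Big).$$

Along a further subsequence, it converges to a measure below $P$. By (19) and Proposition 5.1(ii), that measure is carried by staying paths. Let $\delta\to0$ and then $\epsilon\to0$ to obtain $P(\text{staying})\ge1-\tau$.

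Every coupling satisfies $P(\omega_0\ne\omega_1)\ge\tau$. The two events are disjoint, so both inequalities are equalities. The direction coupling is therefore maximal, which identifies the departure and arrival laws.

By Proposition 5.1(i), pinned bridges converge locally uniformly over endpoints on different pages. Test (19) against a nonnegative bounded continuous path function times a nonnegative continuous endpoint cutoff with compact support in that set. In the limit, $P\le e^{2L}\int B^\infty_{xy}\,dP_{01}$ on $\{\omega_0\ne\omega_1\}$. Hence $P$-almost every path in this event is a turning path. □

## C Variational Limit and Proof of Theorem 5.4

Assumption 5.3 holds throughout this appendix. All path measures are restricted to $\Omega_L$, and *admissible* means having endpoint laws $\mu_0,\mu_1$.

We use two facts about entropy relative to a finite measure $Q$. First, if $H(P|Q)<\infty$ and $e^U\in L^1(Q)$, then $U^+\in L^1(P)$, by Young's inequality. Second, the bound $\log(1+t)\le\sqrt t$ gives

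$$H(P_1+P_2|Q)\le H(P_1|Q)+H(P_2|Q)+2\int\sqrt{dP_1\,dP_2}. \tag{20}$$

By (6), every admissible $P$ satisfies

$$\mathrm{KL}(P\|R^\kappa)=H(P|\mathbf K^\kappa)+\frac{\rho^2\kappa^2}{2}-\rho\int\log\sinh(\kappa r)\,d(\mu_1-\mu_0)-\int f_0\log f_0\,d\lambda.$$

We have $\log\sinh\kappa r=\kappa r-\log2+\log(1-e^{-2\kappa r})$. The last term tends to zero in $L^1(\mu_i)$ by dominated convergence. Define

$$\mathcal E_\kappa(P)=H(P|\mathbf K^\kappa)+\mathbb E_PI-\tau\log\kappa,\qquad \mathcal E_\infty(P)=H(P|\mathbf S+\mathbf T)+\mathbb E_PI,$$

with $\mathcal E_\infty(P)=+\infty$ unless $P(\omega_0\ne\omega_1)=\tau$. It remains to prove convergence of the minima and minimizers of $\mathcal E_\kappa$ over admissible laws.

### C.1 Existence and uniqueness for the limit problem

Set

$$\mathbf Q=\mathbf S+\chi^+(\omega_0)\chi^-(\omega_1)\,\mathbf T.$$

This measure is finite, because $\chi^+(\omega)\chi^-(\eta)\le\|\chi\|_\infty|\chi(\omega)-\chi(\eta)|$.

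For an admissible $P\ll\mathbf S+\mathbf T$, the departure and arrival laws of the turning part differ by $\chi$. They equal $\chi^+$ and $\chi^-$ exactly when the turning mass is $\tau$. This is also equivalent to their being carried by $\{\chi>0\}$ and $\{\chi<0\}$, that is, to $P\ll\mathbf Q$. Consequently, for every admissible $P$,

$$\mathcal E_\infty(P)=H(P|\mathbf Q)+\mathbb E_PI+\int|\chi|\log|\chi|\,d\omega. \tag{21}$$

To exhibit a finite value, put $\bar f_i=f_i/\alpha_i$, with $0/0=0$. On a common page, use endpoint density $(\alpha_0\wedge\alpha_1)(\omega)\bar f_0(x)\bar f_1(y)$. If $\tau>0$, add the endpoint density $\tau^{-1}\chi^+(\omega)\chi^-(\eta)\bar f_0(x)\bar f_1(y)$ across pages. Join the endpoints by the bridges of $\mathbf S$ and $\mathbf T$, respectively. This law is admissible and has turning mass $\tau$.

The two densities are bounded by $C/(\alpha_0\vee\alpha_1)$ and $C/\tau$. Both reference endpoint densities are at least $c\,rs$. The entropy is therefore finite, since $\log r\in L^1(\mu_i)$ and $(\alpha_0\wedge\alpha_1)\log^+[1/(\alpha_0\vee\alpha_1)]\le1$.

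Entropy relative to $\mathbf Q$ is strictly convex and has weakly compact sublevel sets. Thus (21) has a unique admissible minimizer $P^\infty$.

### C.2 The lower bound

Define $w=(1+\sqrt\kappa\,\chi^+)/(1+\sqrt\kappa\,\chi^-)$. Then

$$\Big|\frac{w(\omega)}{w(\eta)}-1-\kappa\chi^+(\omega)\chi^-(\eta)\Big|\le\sqrt\kappa\,|\chi(\omega)-\chi(\eta)|. \tag{22}$$

To check this, put $u=\sqrt\kappa|\chi(\omega)|$ and $v=\sqrt\kappa|\chi(\eta)|$. If the signs agree, the left side is $|u-v|/(1+v)$ or $|u-v|/(1+u)$. If $\chi(\omega)\ge0\ge\chi(\eta)$, it is $u+v$. In the remaining case, it is $1-[(1+u)(1+v)]^{-1}\le u+v$.

Let $\widetilde{\mathbf K}^\kappa=[w(\omega_0)/w(\omega_1)]\,\mathbf K^\kappa$. By (22), (7), and Assumption 5.3, this measure differs by $O(\kappa^{-1/2})$ in total variation from

$$\mathbf K^\kappa+\kappa\,\chi^+(\omega_0)\chi^-(\omega_1)\,\mathbf K^\kappa.$$

The first summand converges to $\mathbf S$ by Lemma A.2. The second converges to $\chi^+(\omega_0)\chi^-(\omega_1)\mathbf T$ by Lemma A.1, Proposition 5.1(i), and dominated convergence with the bound (7). Hence $\widetilde{\mathbf K}^\kappa\Rightarrow\mathbf Q$.

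For admissible $P$, we have $H(P|\mathbf K^\kappa)=H(P|\widetilde{\mathbf K}^\kappa)+\int\chi\log w\,d\omega$. Since $\int|\chi|=2\tau$,

$$\int\chi\log w\,d\omega=\tau\log\kappa+\int|\chi|\log\big(|\chi|+\kappa^{-1/2}\big)\,d\omega.$$

Relative entropy is jointly lower semicontinuous under weak convergence. With (21), this shows that along any subsequence with $P^\kappa\Rightarrow P$,

$$\liminf\mathcal E_\kappa(P^\kappa)\ge\mathcal E_\infty(P). \tag{23}$$

### C.3 Self-couplings on the sphere

The upper bound needs approximations with exact marginals, because a misplaced mass $\varepsilon$ can cost $\varepsilon\log\kappa$. Let $\mathsf p_t$ be the spherical heat kernel, also viewed as a measure on $\mathbb S\times\mathbb S$.

**Lemma C.1 (Exact self-couplings).** *Let $\varphi$ be a probability density on $\mathbb S$ with $\int\varphi\log^+\varphi<\infty$. There are couplings $\gamma_t$ of $\varphi$ with itself, measurable in $(t,\varphi)$, such that*

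$$H(\gamma_t|\mathsf p_t)\le C(n)+3\int\varphi\log^+\varphi\quad\text{for all }t>0,\qquad \limsup_{t\to0}H(\gamma_t|\mathsf p_t)\le\int\varphi\log\varphi.$$

*Apart from a part whose mass vanishes as $t\to0$, the coupling $\gamma_t$ is bounded by $\varphi(\omega)\mathsf p_t(\omega,\eta)$.*

*Proof.* Let $\gamma'=(\varphi(\omega)\wedge\varphi(\eta))\,\mathsf p_t$. Both of its marginals equal $\varphi-u$, where

$$u(\omega)=\int(\varphi(\omega)-\varphi(\eta))^+\,\mathsf p_t(\omega,\eta)\,d\eta\le\varphi(\omega).$$

The mass $\varepsilon_t=\int u$ tends to zero as $t\to0$. This is clear for continuous $\varphi$ and follows in general by $L^1$ approximation.

For $0\le A\le B$, superadditivity of $x\log x$ and the bound $-x\log x\le\sqrt x$ give $A\log A\le B\log B+\sqrt{B-A}$. By Cauchy–Schwarz,

$$H(\gamma'|\mathsf p_t)\le\int\varphi\log\varphi+C\sqrt{\varepsilon_t}.$$

Choose $j\ge0$ with $2^{-j}\le\sqrt{t\wedge1}<2^{1-j}$. Partition $\mathbb S$ into the Voronoi cells of a fixed maximal $2^{-j}$-separated set. Each cell $V$ has diameter at most $2^{1-j}$ and area $|V|\ge c2^{-jn}$. The standard near-diagonal heat kernel bound gives $\mathsf p_t\ge c(t\wedge1)^{-n/2}\ge c'/|V|$ on $V\times V$.

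Let $\bar u$ be the cell average of $u$. On each $V\times V$ with $\bar u>0$, set $\gamma''=u(\omega)u(\eta)/(|V|\bar u)$, and set $\gamma''=0$ elsewhere. Both marginals of $\gamma''$ equal $u$, and

$$H(\gamma''|\mathsf p_t)\le C\varepsilon_t+2\int u\log^+\varphi-\int\bar u\log\bar u\le C\sqrt{\varepsilon_t}+2\int u\log^+\varphi.$$

For $\gamma_t=\gamma'+\gamma''$, inequality (20) yields

$$H(\gamma_t|\mathsf p_t)\le\int\varphi\log\varphi+C\sqrt{\varepsilon_t}+2\int u\log^+\varphi.$$

Since $u\le\varphi$ and $u\to0$ in $L^1$, both entropy bounds follow. The last assertion holds by the construction of $\gamma'$. □

### C.4 The upper bound

Write $P^\infty=P^S+P^T$ for its staying and turning parts. Each has finite entropy relative to $\mathbf Q$. We approximate them separately, preserving the marginals of each.

**Staying part.** Disintegrate $P^S=\nu(d\xi)\,\varphi_\xi(\omega)\,d\omega$. Then

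$$H(P^S|\mathbf S)=H(\nu|\mathbf W)+\iint\varphi_\xi\log\varphi_\xi\,d\omega\,d\nu,$$

and both terms are finite because both are bounded below.

Define $P_\kappa^S$ as follows. Take the profile from $\nu$. Draw $(\omega_0,\omega_1)$ from the coupling $\gamma^\xi$ of Lemma C.1, with density $\varphi_\xi$ and time $A_1(\xi)$. Join these directions by a spherical Brownian bridge run with clock $A$. This preserves both endpoint marginals of $P^S$. By Lemma A.2,

$$H(P_\kappa^S|\mathbf K^\kappa)=H(\nu|\mathbf W)+\frac{n(n-2)}8\int A_1\,d\nu+\int H(\gamma^\xi|\mathsf p_{A_1})\,d\nu.$$

The exponential moment in Lemma A.2 gives $\bar A_1\in L^1(\nu)$. Since $A_1\le\bar A_1$ and $A_1\to0$, the middle term tends to zero. Lemma C.1 allows the reverse Fatou lemma in the last term.

The final assertion of Lemma C.1 also shows that $\sup_t|\omega_t-\omega_0|\to0$ in measure. Hence $P_\kappa^S\Rightarrow P^S$, and

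$$\limsup\Big[H(P_\kappa^S|\mathbf K^\kappa)+\int I\,dP^S_\kappa\Big]\le H(P^S|\mathbf S)+\int I\,dP^S. \tag{24}$$

**Turning part.** Let $\varpi$ denote the endpoint law of $P^T$, and also its density relative to $\lambda\otimes\lambda$. Its mass is $\tau$. Define $P_\kappa^T$ by joining these endpoints with the bridges $e^{-I}B^\kappa_{xy}/B^\kappa_{xy}[e^{-I}]$. Then

$$H(P^T_\kappa|\mathbf K^\kappa)+\int I\,dP^T_\kappa-\tau\log\kappa=\int\Big[\log\frac{\varpi}{k_1^\infty}+\log\frac{k_1^\infty}{\kappa k_1^\kappa}-\log B^\kappa_{xy}[e^{-I}]\Big]d\varpi.$$

The first logarithm is integrable because $H(P^T|\mathbf Q)$ and $\int|\chi\log|\chi||$ are finite. The third is bounded and converges by Proposition 5.1(i). The second tends to zero by Lemma A.1. By (7), it is at most

$$C+n\log^+\frac1{|\omega-\eta|}+\log^+\frac1{|r-s|}+n\log^+\frac1{r\wedge s}.$$

This bound is $\varpi$-integrable. Indeed, $|\omega-\eta|^{-b}$, $|r-s|^{-1/2}$, and $(r\wedge s)^{-1/2}$ are each integrable under the turning part of $\mathbf Q$, by Assumption 5.3. The reverse Fatou lemma and the Gibbs variational inequality for the conditional path laws give

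$$\begin{aligned}\limsup\Big[H(P^T_\kappa|\mathbf K^\kappa)+\int I\,dP^T_\kappa-\tau\log\kappa\Big]&\le\int\log\frac{\varpi}{k_1^\infty\,B^\infty_{xy}[e^{-I}]}\,d\varpi\\&\le H(P^T|\mathbf T)+\int I\,dP^T.\end{aligned} \tag{25}$$

### C.5 Completion of the proof

The law $P_\kappa^S+P_\kappa^T$ is admissible. For every $\theta>0$, Cauchy–Schwarz gives

$$\int\sqrt{dP^S_\kappa\,dP^T_\kappa}\le\sqrt{P^S_\kappa(|\omega_0-\omega_1|>\theta)}+\sqrt{\varpi(|\omega-\eta|\le\theta)}.$$

The right side tends to zero when $\kappa\to\infty$ and then $\theta\to0$. Combining (20), (24), and (25) with the optimality of $P^\kappa$ yields

$$\limsup\mathcal E_\kappa(P^\kappa)\le\mathcal E_\infty(P^\infty).$$

The family $(P^\kappa)$ is tight by Theorem 5.2. By (23), every limit point minimizes $\mathcal E_\infty$ and therefore equals $P^\infty$. Hence $P^\kappa\Rightarrow P^\infty$ and $\mathcal E_\kappa(P^\kappa)\to\mathcal E_\infty(P^\infty)$. The entropy identity at the start of this appendix converts the last limit into (3). □
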